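\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\spec}{{\rm sp}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\cP}{{\cal P}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cU}{{\cal U}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{\hfill$\square$\medskip}
\newenvironment{stat}[1]{\medskip\noindent{\bf #1.}\ \slshape}{\par\medskip}

\begin{document}

\title{POLYNOMIALS OF BOUNDED DEGREE LOCATE THE SPECTRUM OF GAUSSIAN MATRICES
WITH BOUNDED COVARIANCE AND SMALL WEAK VARIANCE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\times N$ hermitian matrices $X$ with centered, jointly gaussian,
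correlated entries. We assume that $\|\E X^2\|$ and the norm of the covariance
matrix of the entries are bounded, and that the weak variance
$\max_{|x|=|y|=1}\E|\la x,Xy\ra|^2$ is $o(1/\log N)$.

We prove that, up to any fixed error, the spectrum of $X$ consists with high
probability of those numbers that admit an approximate eigenvector whose
coordinates are polynomials of bounded degree in the entries. The same holds for
a fixed hermitian polynomial in such matrices and bounded deterministic ones.
The degree does not depend on $N$, although we obtain no explicit bound for it.
Asymptotic freeness is not assumed. If, in addition, the covariance tends to zero
at any rate, it follows that there are no eigenvalues away from the spectrum of
the free model. We also obtain strong convergence of the two-factor tensor model
built from isotropic matrices with correlated entries of covariance $O(1/N)$.
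\end{abstract}

\section{Gaussian matrices and their extreme eigenvalues}

The limiting eigenvalue distribution of a large random matrix can be read off
from its moments of fixed order. The position of the spectrum cannot, because a
few eigenvalues lying far from the others do not affect these moments. To exclude
such eigenvalues, one usually has to control moments whose order grows with the
dimension. In this paper we show that for a wide class of gaussian ensembles a
different computation, of fixed order, locates the whole spectrum.

\subsection{Band matrices and the moment method}

The use of growing moments to bound the norm goes back to Geman \cite{G}.
Khorunzhy \cite{K} applied it to $N\times N$ gaussian matrices with independent
entries of variance $1/b$ in a band of width $b$. By means of recurrent
inequalities he proved that the upper limit of the norm is at most $2$ when
$b\gg(\log N)^3$. The exponent was lowered to $3/2$ in \cite{K2}. The condition
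$b\gg\log N$ was reached by Sodin \cite{S} for unimodular entries and by Bandeira
and van Handel \cite{BvH} for gaussian ones.

The method of \cite{K} grew out of the study of correlated gaussian entries
\cite{BK}, and it was meant to apply to ensembles without invariance. This
suggests the question treated here: when the entries are correlated, which
quantity has to be compared with $\log N$, and where does the spectrum then lie?

\subsection{Gaussian ensembles with correlated entries}

Every centered hermitian gaussian matrix can be written as
\[
X=X_g=\sum_{i=1}^m g_iA_i,\tag{1.1}
\]
where the $A_i$ are hermitian and the $g_i$ are independent standard real
gaussian variables. Put $S(M)=\sum_iA_iMA_i$ and
\[
\s=\|S(I)\|^{1/2},\qquad v=\max_{|h|=1}\|X_h\|_{HS},\qquad
\s_*=\max_{|h|=1}\|X_h\|,\tag{1.2}
\]
with $h\in\C^m$. Then $v^2$ is the norm of the covariance matrix of the entries,
and $\s_*^2=\max_{|x|=|y|=1}\E|\la x,Xy\ra|^2$ is the weak variance. One has
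$\s_*\le\min(\s,v)$ and $\s\le\sqrt N\s_*$. For the band ensemble, $v^2$ and
$\s_*^2$ are both of order $1/b$. With correlated entries they can be far apart.

Let $s_1,\dots,s_m$ be free semicircular elements. The free model of $H=A_0+X$ is
\[
H_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i .
\]
Building on work of Tropp \cite{T}, Bandeira, Boedihardjo and van Handel
\cite{BBvH} proved that with high probability the spectrum of $H$ lies within
$C(\s v)^{1/2}(\log N)^{3/4}$ of that of $H_{\rm free}$. For $\s=1$ this requires
$v^{-2}\gg(\log N)^3$, the exponent of \cite{K}. More recently Bandeira, Kunisky,
Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} obtained norm bounds from
operators on the Fock space, truncated at a level that grows with $N$. In these
results the logarithm is weighed against $v$ or $\s$. The conjecture
$\E\|X\|\le C(\s+\s_*\sqrt{\log N})$ (see \cite{BB}) was disproved in \cite{BBvH}.

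When $v$ is of the order of $\s$, the free model is no longer the correct one.
The basic example consists of the commuting matrices $G\otimes I$ and
$I\otimes G'$, where $G,G'$ are independent GUE matrices of equal size. Hayes
\cite{H} showed that convergence of the norms of polynomials in such matrices
implies the Peterson--Thom conjecture. This convergence was proved by Belinschi
and Capitaine \cite{BC}; see also \cite{CGvH,MS}. These proofs rely on special
properties of the classical ensembles.

\section{Polynomial approximate eigenvectors}

Let $\cP_k$ be the space of $\C^N$-valued polynomials $\psi(g)$ of degree at most
$k$, with the norm $\|\psi\|=(\E|\psi|^2)^{1/2}$. For a hermitian matrix $H$ that
is a polynomial in $g$, put
\[
\Delta_k(\lambda)=\min_{\psi\in\cP_k,\ \|\psi\|=1}\|(H-\lambda)\psi\|,\qquad
\Sigma_{k,\eps}=\{\lambda\in{\mathbb R}:\ \Delta_k(\lambda)\le\eps\}.\tag{2.1}
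\]
The set $\Sigma_{k,\eps}$ is deterministic. For fixed $k$ it is computed from
gaussian moments of fixed order, by linear algebra in a space of dimension
polynomial in $N$. Our main result is the following.

\begin{stat}{Theorem 2.1}
Let $p$ be a self-adjoint noncommutative polynomial and let $K,\eps>0$. There
exist $k$ and $\delta>0$, depending only on $p,K,\eps$, with the following
property. Let $X^1,\dots,X^r$ be jointly gaussian centered hermitian $N\times N$
matrices, each of which satisfies
\[
\s\le K,\qquad v\le K,\qquad \s_*\sqrt{\log 2N}\le\delta.\tag{2.2}
\]
Let $H=p(X^1,\dots,X^r,D^1,\dots,D^{r'})$, where the $D^j$ are deterministic
hermitian matrices of norm at most $K$. Then, with probability at least
$1-(2N)^{-2}$,
\[
\spec H\ \subset\ \Sigma_{k,\eps}\ \subset\ \spec H+[-2\eps,2\eps].\tag{2.3}
\]
\end{stat}

The theorem does not say in advance what the limit is. To identify it, one only
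needs algebraic relations that hold on $\cP_k$ for fixed $k$. We give two
applications.

\begin{stat}{Corollary 2.2}
Let $H=A_0+X$, with $A_0$ deterministic and hermitian. Suppose that, as
$N\to\infty$, the numbers $\|A_0\|$ and $\s$ stay bounded, $v\to0$ and
$\s_*\sqrt{\log N}\to0$. Then
$\max_{\lambda\in\spec H}\dist(\lambda,\spec H_{\rm free})\to0$ with
probability~1.
\end{stat}

\begin{stat}{Corollary 2.3}
Let ${\bf X}=(X^1,\dots,X^r)$ be jointly gaussian centered hermitian $N\times N$
matrices with $\|\E X^aX^b-\delta_{ab}I\|\to0$, and let ${\bf s}$ be a free
semicircular $r$-tuple. The following holds for every polynomial $p$ with
probability 1.

{\rm(i)} If $v\to0$ and $\s_*\sqrt{\log N}\to0$ for each $X^a$, then
$\|p({\bf X})\|\to\|p({\bf s})\|$.

{\rm(ii)} Let ${\bf Y}$ be another such family, independent of ${\bf X}$. If
$v^2=O(1/N)$ for each $X^a$ and $Y^a$, then
$\|p({\bf X}\otimes I,I\otimes{\bf Y})\|\to
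\|p({\bf s}\otimes1,1\otimes{\bf s})\|_{\min}$.
\end{stat}

No rate is required of $v$ in Corollaries 2.2 and 2.3(i). For example, let $Y$ be
a hermitian gaussian block with $\s(Y),v(Y)\le1$. Fill a symmetric block band,
with $w$ blocks per row, with independent copies of $Y/\sqrt w$. The resulting
matrix has $v^2\le2/w$ and $\s_*^2\le2\s_*(Y)^2/w$. Its norm is therefore at most
$2+o(1)$ as soon as $w\to\infty$ and $w\gg\s_*(Y)^2\log N$. For GUE matrices,
Corollary 2.3(ii) is the theorem of \cite{BC}.

The restrictions on $\s_*$ and $v$ in (2.2) are both needed. For the band
ensemble with $b\sim\frac1{10}\log N$, the product $\s_*\sqrt{\log N}$ is
bounded. Some diagonal entries exceed $4$, whereas
$\Sigma_{k,\eps}\subset[-2-2\eps,2+2\eps]$ for large $N$, by (3.2) and (3.3)
below. Next, following \cite{T,BBvH}, take the normalized sum of $j$ independent
GUE matrices acting on different tensor factors, with $j\to\infty$ slowly. Then
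$\s=1$ and $\s_*\sqrt{\log N}\to0$, but the norm is about $2\sqrt j$, while
$\Sigma_{k,\eps}$ stays bounded.

Nor can $\Sigma_{k,\eps}$ be replaced by a set defined through the moments
$\E H^j$ of fixed order. Let $X$ and $X'$ be left multiplication by $G$ and right
multiplication by $G'$, compressed to the traceless matrices. Then (2.2) holds in
large dimension. The matrix $H={\rm i}[X,X']$ has rank two, with eigenvalues
tending to $\pm1$, although $\|\E H^2\|\to0$ by unitary invariance. The
approximate eigenvectors are the traceless parts of $G\pm{\rm i}G'$, which have
degree one.

The proof uses the creation and annihilation operators of the gaussian measure,
as in \cite{BKNPW}. Its starting point is Lemma 3.1. It says that the operator
$T_M$, which describes a crossing of two gaussian pairings, is small in norm as
soon as the random matrix $M$ is small on each fixed vector. In Section 3 we
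deduce from it a bound for $\|X\|$ up to a constant factor. In Section 4 we
consider the ideal of matrices that are negligible on polynomials of bounded
degree. We show that an independent copy of $X$ cannot be detected between two
elements of this ideal, and that this forces the ideal to vanish. The rotation of
$X$ towards an independent copy used there is a device familiar from \cite{P} and
from Popa's malleable deformations \cite{Po}. The argument uses compactness and
gives no explicit values of $k$ and $\delta$. Section 5 contains the proofs of
two auxiliary lemmas.

\section{An a priori bound for the norm}

In Sections 3 and 5, $C$ denotes absolute constants. Vectors may take values in
$\C^N\otimes{\cal K}$, where ${\cal K}$ is an auxiliary Hilbert space and the
matrices act on the first factor. This does not change any operator norm. In
particular, the coefficients of a polynomial in $g$ may depend on further random
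variables independent of $g$.

\subsection{Creation operators and crossings}

Let $\partial_i=\partial/\partial g_i$, so that $\partial_i^*=g_i-\partial_i$.
Then $X=L+L^*$ with $L=\sum_iA_i\partial_i^*$. Put
$\nabla\psi=\sum_i\partial_i\psi\otimes e_i$ and
\[
\alpha x=\sum_iA_ix\otimes e_i,\qquad
T_M(x\otimes e_i)=\sum_jA_iMA_jx\otimes e_j .\tag{3.1}
\]
We have $\|\alpha\|=\s$, and $\|\nabla\psi\|^2=n\|\psi\|^2$ on the $n$-th Wiener
chaos. If $M$ does not depend on $g$, the relation
$[\partial_i,\partial_j^*]=\delta_{ij}$ gives
\[
\la L\phi,ML\psi\ra=\la\phi,S(M)\psi\ra+\la\nabla\phi,T_M\nabla\psi\ra .\tag{3.2}
\]
Moreover (compare \cite[Lemma 4.7]{BKNPW}; a proof is included in Section 5.1),
\[
\|T_M\|\le\min(\s,v)^2\|M\| .\tag{3.3}
\]

For non-hermitian coefficients $B_j$, put
$\s(B)^2=\max(\|\sum B_j^*B_j\|,\|\sum B_jB_j^*\|)$ and define $v(B),\s_*(B)$ by
(1.2). None of the three parameters increases on taking real or imaginary parts.
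The map $S$ has norm at most $\s^2$ for both the operator norm and the
Hilbert--Schmidt norm. Hence $B_j=S(MA_jM')$ satisfies
\[
\begin{gathered}
\sum_j|B_jx|^2=|T_MM'\alpha x|^2,\qquad \sum_j|B_j^*x|^2=|T_{M'^*}M^*\alpha x|^2,\\
v(B)\le\s^2v\|M\|\|M'\|,\qquad \s_*(B)\le\s^2\s_*\|M\|\|M'\| .
\end{gathered}\tag{3.4}
\]

Let $\ell_n=\max\{\|X\psi\|:\psi\in\cP_n,\ \|\psi\|=1\}$. Then
\[
\s\le\ell_n\le2\s\sqrt{n+1},\qquad \|L\psi\|\le\ell_n\|\psi\|\quad(\psi\in\cP_n),
\qquad \ell_{2n+1}\le3\ell_n .\tag{3.5}
\]
Indeed, let $\lambda_j$ be the norm of $L$ on the $j$-th chaos. Then
$\lambda_0=\s$ and $\max_{j\le n}\lambda_j\le\ell_n\le2\max_{j\le n}\lambda_j$.
For $\psi$ in the chaos of order $j+1$,
\[
j\|L^*\psi\|^2=\sum_i\|L^*\partial_i\psi\|^2\le(j+1)\lambda_{j-1}^2\|\psi\|^2 .
\]
So $\lambda_j^2/(j+1)$ is nonincreasing, and (3.5) follows.

For a random matrix $M$, put
$|M|_q=\sup_{|x|=1}\max(\|Mx\|_{L^q},\|M^*x\|_{L^q})$. The next two lemmas are
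proved in Section 5.

\begin{stat}{Lemma 3.1}
Let $M$ be a measurable matrix function of a standard gaussian vector, and let
$\phi$ be a polynomial of degree at most $n\ge0$ in this vector, with values in
$\C^N\otimes\C^m$. For every integer $q\ge1$,
\[
\la\phi,(T_M^*T_M)^q\phi\ra\le3^n\,(\s v|M|_{4q})^{2q}\,\|\phi\|^2 .
\]
\end{stat}

\begin{stat}{Lemma 3.2}
Let $1\le k\le n$ and $j=\lceil Ck\log2n\rceil$. Suppose that
\[
{\rm(a)}\quad\Lambda\ge C(\s\sqrt k+\s_*\sqrt n)\qquad\text{or}\qquad
{\rm(b)}\quad\Lambda\ge C(\ell_j+\s_*\sqrt n).
\]
If $f:{\mathbb R}\to[-1,1]$ is measurable and vanishes on $[-\Lambda,\Lambda]$,
then $\|T_{f(X)}\phi\|\le2^{1-k}\s v\|\phi\|$ for all polynomials $\phi(g)$ of
degree at most $n$.
\end{stat}

\subsection{The estimate of the norm}

\begin{stat}{Proposition 3.3}
For all $n\ge1$, one has $\ell_n\le C\big(\s\sqrt{\log(e+v/\s)}+\s_*\sqrt n\big)$.
\end{stat}

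Since $\E\Tr X^{2n}\le N\ell_n^{2n}$, taking $n=\lceil\log2N\rceil$ gives, for
arbitrary $N\times N$ coefficients,
\[
\E\Big\|\sum_jg_jB_j\Big\|\le
C\Big(\s(B)+\sqrt{\s(B)v(B)}+\s_*(B)\sqrt{\log2N}\Big).\tag{3.6}
\]

\noindent{\it Proof.} We normalize $\s=1$ and write $\ell=\ell_n$, $n'=2n+1$.

{\it Test vectors.} Choose a unit $\psi_0\in\cP_n$ with $\|X\psi_0\|=\ell$. Let
$\psi,\psi'\in\cP_{n'}$ be the normalizations of $X^n\psi_0$ and $X^{n+1}\psi_0$.
By log-convexity of $j\mapsto\|X^j\psi_0\|$, we have $\la\psi',X\psi\ra\ge\ell$.
Also, the components of $\psi$ and $\psi'$ in the spectral subspace
$|X|\le\ell/2$ have norm at most $2^{-n}\le C/\ell$.

Write $g=(g^1+g^2+g^3)/\sqrt3$ with independent standard vectors $g^a$. Put
$X_a=X_{g^a}$ and $\bar X=X/\sqrt3$. The difference $X_a-\bar X$ is independent
of $g$ and has the law of $\sqrt{2/3}\,X$. Fix a smooth even function
$\chi:{\mathbb R}\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$.
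Put
\[
\Lambda=\ell/8,\qquad P_a=\chi(X_a/\Lambda),\qquad P=\chi(\bar X/\Lambda),
\]
and define $\tilde P_a,\tilde P$ in the same way with $\chi(t)\,{\rm sgn}\,t$.
If $\phi$ depends only on $g$, Duhamel's formula gives
$\|(e^{{\rm i}tX_a}-e^{{\rm i}t\bar X})\phi\|\le|t|\,\|\phi\|$. The derivatives of
both cutoff functions have integrable Fourier transforms. Therefore
\[
\|(P_a-P)\phi\|+\|(\tilde P_a-\tilde P)\phi\|\le C\|\phi\|/\ell .\tag{3.7}
\]
Since $\ell/(2\sqrt3)>2\Lambda$, we obtain
\[
\|P_1\psi-\psi\|+\|P_1\psi'-\psi'\|\le C/\ell,\qquad
\la\psi',X_3\psi\ra\ge\ell/\sqrt3 .\tag{3.8}
\]

{\it A weaker bound.} We first prove that
\[
\ell_n\le C\,\Xi,\qquad \Xi=\s\sqrt{\log(e+v/\s)}+\sqrt{\s\s_*n}.\tag{3.9}
\]
The quantity $\Xi$ increases with each of its arguments. Fix $N$, and let
$\Gamma$ be the best constant in (3.9) over all $n\ge1$ and all ensembles of size
$N$. It is finite, by (3.5) and the inequality $\s\le\sqrt N\s_*$. Choose an
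ensemble with $\s=1$ and an $n$ for which $\ell\ge\Gamma\Xi/2$. It is enough to
show that $\ell\le C\Xi$ for this choice.

Let $B_j$ be functions of $(g^1,g^2)$ with $\s(B)\le1$, $v(B)\le v$ and
$\s_*(B)\le\s_*$, and let $Y=\sum_jg_j^3B_j$. We claim that for
$\xi,\xi'\in\{\psi,\psi'\}$ and $\eta>0$,
\[
\sum_j\|B_j\xi\|^2\le\eta^2,\quad\sum_j\|B_j^*\xi'\|^2\le\eta^2
\quad\Longrightarrow\quad|\la\xi',Y\xi\ra|\le C\eta^{1/3}\ell .\tag{3.10}
\]
By the definition of $\Gamma$, applied to real and imaginary parts, $Y$ has norm
at most $2\sqrt3\,\Gamma\Xi\le7\ell$ on polynomials of degree $n'$ in $g^3$. So
we may assume $\eta\le1$. Let $Q$ and $Q'$ be the spectral projections of
$\sum B_j^*B_j$ and $\sum B_jB_j^*$ on $[0,\eta^{4/3}]$. Then $\|\xi-Q\xi\|$ and
$\|\xi'-Q'\xi'\|$ are at most $\eta^{1/3}$. The coefficients of $Q'YQ$ have
$\s\le\eta^{2/3}$, so its norm on the same polynomials is at most
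$C\eta^{1/3}\Gamma\Xi$. This proves (3.10).

Fix a small absolute constant $\eta$, and let $k\ge1$ be the least integer with
$2^{1-k}v\le\eta$. If $k>n'$, or if condition (a) of Lemma 3.2 fails for
$\Lambda,k,n'$, then $\ell\le C_\eta\Xi$ and we are done. Otherwise $T_{P_1}$ has
norm at most $\eta$ on polynomials of degree $n'$ in $g^1$, and so does
$T_{\tilde P_2}$ on polynomials of degree $n'$ in $g^2$.

Let $\xi\in\{\psi,\psi'\}$ and $\phi=\alpha\xi$. The vector $\tilde P_2\phi$ is a
polynomial in $g^1$, and $P_1\phi$ is a polynomial in $g^2$. By (3.4), we may
apply (3.10) to $B_j=S(P_1A_j\tilde P_2)$ with $\xi'=\xi$. This gives
\[
|\la P_1\phi,X_3\tilde P_2\phi\ra|\le C\eta^{1/3}\ell .
\]
We have $\|X_3\tilde P_2\phi\|\le3\ell$ and
$\|X_3P\phi\|\le\|\bar X\phi\|+1\le C\ell$. By (3.7), the last scalar product
therefore differs by at most $C$ from
\[
\la P\phi,X_3\tilde P\phi\ra=\la\phi,P\bar X\tilde P\phi\ra\ge\Lambda\|P\phi\|^2 .
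\]
Using (3.7) again, we get $\|P_1\alpha\xi\|\le C(\eta^{1/6}+\ell^{-1/2})$. By
(3.8), the same bound holds for $\|P_1\alpha P_1\xi\|$. Now (3.8) and (3.10),
with $B_j=P_1A_jP_1$, yield
\[
\ell/\sqrt3\le|\la\psi',P_1X_3P_1\psi\ra|+C\le
C(\eta^{1/6}+\ell^{-1/2})^{1/3}\ell+C .
\]
For $\eta$ small enough this forces $\ell\le C\le C\Xi$. Thus (3.9) is proved.

{\it The final bound.} Take any ensemble with $\s=1$ and any $n$. Let $k\ge1$ be
the least integer with $2^k\ge n'v$, so that $k\le C\log(e+v)+C\log2n$. If
$k>n'$, then $n\le C\log(e+v)$ and (3.5) suffices. So let $k\le n'$.

Suppose that (a) or (b) of Lemma 3.2 holds for $\Lambda,k,n'$. Let $L_3$ be the
creation part of $X_3$. By (3.2) with $M=P_1^2$,
\[
\|P_1L_3\xi\|^2\le1+n'\,2^{1-k}v\le3,\qquad\xi\in\{\psi,\psi'\}.
\]
Since $\la\psi',X_3\psi\ra=\la\psi',L_3\psi\ra+\la L_3\psi',\psi\ra$ and
$\|L_3\xi\|\le3\ell$, relation (3.8) gives $\ell\le C$.

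It remains to consider the case where both conditions fail. If $v\ge n$, then
$k\le C\log(e+v)$, and the failure of (a) is the required bound. If $v<n$, the
index $j$ in (b) is at most $C(\log2n)^2\le C\sqrt n$. By (3.9),
$\ell_j\le C(\sqrt{\log(e+v)}+\s_*j)$, and the failure of (b) is the required
bound. \qed

\section{The spectrum of gaussian matrices}

\subsection{Main technical proposition and proof of Theorem 2.1}

It is enough to consider one gaussian matrix. Indeed, the parameters of
$X=X^1\oplus\dots\oplus X^r$ exceed the largest of those of the $X^a$ by a factor
of at most $\sqrt r$, and each $X^a\otimes I_r$ is a polynomial in $X$ and matrix
units. Passing from $H$ to $H\otimes I_r$ changes neither the spectrum nor
$\Delta_k$. We may also assume $m\le N^2$, since gaussian variables on which $X$
does not depend act only as an auxiliary space.

Let $g^1,g^2,\dots$ be independent copies of $g$. For a finitely supported real
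sequence $u$, put $g(u)=\sum_au_ag^a$ and $X(u)=X_{g(u)}$. A {\it word} is a
product of matrices $X(u)$ and deterministic matrices. The letter $V$ always
denotes a finite-dimensional space of such sequences, and $\E_V$ is the
conditional expectation given $g(u)$, $u\in V$.

Let $z$ be a linear combination of matrices $\E_VW$, with $W$ a word. Suppose
that $\s,v\le K$ and $\s_*\sqrt{\log2N}\le1$. By (3.6) and gaussian
concentration, the $L^q$ norm of $\|X\|$ is at most $C_K+C\s_*\sqrt q$.
Differentiating a letter $X(u)$ in a unit direction gives a matrix of norm at
most $|u|\s_*$. We use the inequality
$\|f-\E f\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ of \cite{P}. For every real
function $F$ that is 1-Lipschitz in the operator norm, it gives
\[
\|F(z)-\E F(z)\|_{L^q}\le C_z\s_*\sqrt q,\qquad2\le q\le\s_*^{-2}.\tag{4.1}
\]
Here $C_z$ depends only on $K$, on the form of $z$ and on the norms of its
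deterministic letters. If $\s_*\sqrt{\log2N}\le\delta$ with $\delta$ small, the
choice $q=\delta\s_*^{-2}$ gives
\[
\Prob\{|F(z)-\E F(z)|>eC_z\sqrt\delta\}\le(2N)^{-1/\delta}.\tag{4.2}
\]

Now consider a sequence of ensembles, indexed by $\nu$, with
\[
\s,v\le K,\qquad\s_*\sqrt{\log2N}\to0,\tag{4.3}
\]
and fix a free ultrafilter $\cU$. Let $\cA_0$ be the set of sequences $z=(z_\nu)$
as above, of a form independent of $\nu$ and with bounded deterministic letters.
To compute $\E_VW$, one can move the components orthogonal to $V$ of the vectors
$u$ in $W$ isometrically to unused coordinates, and then average over these
coordinates. It follows that $\cA_0$ is a $*$-algebra stable under all $\E_V$. It
is also stable under $S$, because $S(z)$ is the average of $X(u)zX(u)$ over an
unused coordinate $u$.

Put $\|z\|=\lim_\cU\E\|z_\nu\|$. By (4.1), $\|z_\nu\|\to\|z\|$ along $\cU$ in
every $L^q$. Hence this is a $C^*$-seminorm. Let $\cA$ be the $C^*$-algebra that
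it defines. The $\E_V$ extend to conditional expectations onto subalgebras
$\cA(V)$, and $S$ extends to a positive map that commutes with them.

Consider the bounded sequences $(\psi_\nu)$ of polynomial vectors of bounded
degree in $g^1,g^2,\dots$, with the scalar product
$\lim_\cU\la\phi_\nu,\psi_\nu\ra$. Let $\cH$ be the Hilbert space that they
define. In degree $k$, hypercontractivity gives
$\|\psi\|_{L^4}\le3^{k/2}\|\psi\|$. Together with (4.1), this shows that
multiplication by $z\in\cA_0$ has norm at most $\|z\|$ on $\cH$. We thus obtain a
$*$-representation $\pi$ of $\cA$ on $\cH$.

\begin{stat}{Proposition 4.1}
Under {\rm(4.3)}, $\|\pi(z)\|=\|z\|$ for all $z\in\cA$.
\end{stat}

We shall use the following consequence. Let $H\in\cA_0$ be hermitian. Let
$f_\nu$ be 1-Lipschitz functions with $f_\nu(0)$ bounded, and let
$f=\lim_\cU f_\nu$. This convergence is locally uniform. Approximating $f$ by
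polynomials, we get
\[
\|f_\nu(H_\nu)\|\to\max\{|f(\lambda)|:\lambda\in\spec\pi(H)\}
\quad\text{in probability along }\cU.\tag{4.4}
\]

\noindent{\it Proof of Theorem 2.1.} The functions $\Delta_k$ are 1-Lipschitz and
decrease with $k$. Suppose that for every $\nu$ there is a matrix $H_\nu$ as in
the theorem, with $\delta=1/\nu$, such that $\|\Delta_\nu(H_\nu)\|>\eps/2$ with
probability at least $1/2$. Apply (4.4) with $f_\nu=\Delta_\nu$. Every point of
$\spec\pi(H)$ has approximate eigenvectors of bounded degree, so $f$ vanishes on
$\spec\pi(H)$. This is a contradiction.

Hence there are $k$ and $\delta$ for which the median of $\|\Delta_k(H)\|$ is
always at most $\eps/2$. By Weyl's inequality this quantity is a 1-Lipschitz
function of $H$. After decreasing $\delta$, the first inclusion in (2.3) follows
from (4.2).

For the second inclusion, put $d_\lambda=\dist(\lambda,\spec H)$. Since
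$|(H-\lambda)\psi|\ge d_\lambda|\psi|$, inequality (4.1) with $q=4$ gives
\[
\Delta_k(\lambda)\ge\E d_\lambda-C_{p,K}3^{k/2}\s_* .
\]
For small $\delta$, the set $\Sigma_{k,\eps}$ thus lies in a fixed interval, and
$\E d_\lambda\le3\eps/2$ on it. Apply (4.2) at the points of an $\eps/4$-net of
$\Sigma_{k,\eps}$, and decrease $\delta$ once more. \qed

\subsection{The ideal of negligible matrices}

Let $\cJ(V)=\cA(V)\cap\ker\pi$. An injective homomorphism of $C^*$-algebras is
isometric, so Proposition 4.1 amounts to $\cJ(V)=0$ for all $V$.

\begin{stat}{Lemma 4.2}
Let $\Phi$ be either $S$ or the identity map. Suppose that
\[
\Phi(cX(u)c')=0\quad\text{for all }V,\ \ c,c'\in\cJ(V),\ \ u\perp V.\tag{4.5}
\]
Then $\Phi$ vanishes on every $\cJ(V)$.
\end{stat}

\noindent{\it Proof.} {\it Step 1.} We show that
\[
\Phi(b^*wb')=\Phi(b^*\E_V(w)b'),\qquad b,b'\in\cJ(V),\ w\in\cA.\tag{4.6}
\]
Let $w$ first be a word. Decompose each of its vectors as $u=u'+u''$ with
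$u'\in V$ and $u''\perp V$. Let $\iota$ map the span of the $u''$ isometrically
into unused coordinates. Replacing each $u$ by
$u'+\cos\theta\,u''+\sin\theta\,\iota u''$ gives a word $w_\theta$. Its
derivative in $\theta$ is a sum of terms $w'X(\dot u)w''$, in which $\dot u$ is
orthogonal to $V$ and to all vectors of $w_\theta$. As $\ker\pi$ is an ideal,
(4.5) shows that $\Phi(b^*w_\theta b')$ is constant. Comparing $\theta=0$ with
$\theta=\pi/2$ and averaging over the new coordinates gives (4.6). Further
averaging, linearity and continuity extend it to all $w$.

{\it Step 2.} Fix $V$ and an isometry $\iota$ of $V$ into unused coordinates. The
map $u\mapsto\cos\theta\,u+\sin\theta\,\iota u$ sends $V$ to a space $V_\theta$
and induces an isomorphism $\beta_\theta:\cA(V)\to\cA(V_\theta)$. It maps
$\cJ(V)$ onto $\cJ(V_\theta)$, and $\beta_\theta(z)$ is continuous in $\theta$.
Let $0\le a_0\in\cJ(V)$, $\eta>0$ and $a=(a_0-\eta)_+$. We show that for
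$0<\theta<\pi/2$,
\[
(\E_V\E_{V_\theta})^j(a^2)=0\quad\text{for all large }j.\tag{4.7}
\]

The set ${\cal I}=\{z:\ \E_V(w^*z^*zw)=0\text{ for all }w\in\cA\}$ is a closed
two-sided ideal. For $z\in\cA(V_{\pi/2})$ we have
\[
\|\E_V(w^*z^*zw)\|\le\|\pi(z)\|^2\|w\|^2 .
\]
It suffices to check this on $\cA_0$. Once the variables $g(u)$, $u\in V$, are
fixed, $w_\nu x$ is a polynomial of bounded degree in the remaining variables,
and $z_\nu$ depends only on the latter. This gives the inequality.

Hence $\beta_{\pi/2}(a_0)\in{\cal I}$. For $\theta'$ near $\pi/2$, the image of
$\beta_{\theta'}(a_0)$ in $\cA/{\cal I}$ has norm at most $\eta$. So
$\beta_{\theta'}(a)\in{\cal I}$ and $\E_V\beta_{\theta'}(a^2)=0$. By Mehler's
formula, $(\E_V\E_{V_\theta})^j=\E_V\beta_{\theta'}$ on $\cA(V)$, with
$\cos\theta'=\cos^{2j}\theta$. This proves (4.7).

{\it Step 3.} Suppose that $\Phi$ does not vanish on $\cJ(V)$. Then
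$\Phi(a^2)\ne0$ for some $a$ as in Step 2. Composing $\Phi$ with a suitable state
gives a positive functional $\varphi$ with $\varphi(a^2)>0$. We work in its GNS
representation, with cyclic vector $\Omega$.

Let $\Pi$ and $\Pi'$ be the projections onto the closures of $\cJ(V)\Omega$ and
$\cJ(V_\theta)\Omega$. They commute with $\cA(V)$ and $\cA(V_\theta)$
respectively. If $\zeta=\Pi\zeta$ and $0\le b\in\cA(V_\theta)$, then (4.6) gives
\[
\la\zeta,\E_V(b)\zeta\ra=\la\zeta,b\zeta\ra\ge\la\Pi'\zeta,b\,\Pi'\zeta\ra .
\]
The same holds with the roles of $V$ and $V_\theta$ exchanged. Put
$\Theta=\Pi\Pi'\Pi$ and $\zeta=a\Omega\ne0$. Iteration yields
\[
\la\zeta,(\E_V\E_{V_\theta})^j(a^2)\,\zeta\ra\ge\|a\Theta^j\zeta\|^2 .\tag{4.8}
\]
For small $\theta$ the vector $\beta_\theta(a)\Omega$ is close to $\zeta$, so
$\la\zeta,\Theta\zeta\ra=\|\Pi'\zeta\|^2>0$. Since $\Theta\ge0$, it follows that
\[
\la\Omega,a\Theta^j\zeta\ra=\la\zeta,\Theta^j\zeta\ra>0\quad\text{for every }j.
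\]
Thus the right side of (4.8) never vanishes. This contradicts (4.7). \qed

\noindent{\it Proof of Proposition 4.1.} Let $z\in\cA_0$ and
$q=\lceil\log2N\rceil$. Applying (4.1) to $|zx|$ and $|z^*x|$, we get
$\lim_\cU|z_\nu|_{4q}\le\|\pi(z)\|$. Lemma 3.1 with $n=0$ gives
\[
\E\,\Tr(T_{z_\nu}^*T_{z_\nu})^q\le N^3(K^2|z_\nu|_{4q})^{2q}.
\]
Therefore
\[
\lim_\cU\big(\E\|T_{z_\nu}\|^2\big)^{1/2}\le CK^2\|\pi(z)\| .\tag{4.9}
\]

Let $c,c'\in\E_V\cA_0$ have norm at most 1, and let
$\|\pi(c)\|,\|\pi(c')\|\le\eta\le1$. Let $u\perp V$ be a unit vector. Given the
variables indexed by $V$, the matrix $S(cX(u)c')$ is gaussian with coefficients
$S(cA_jc')$. By (3.4), (3.6), (4.3) and (4.9),
\[
\|S(cX(u)c')\|\le C_K\sqrt\eta .
\]
By approximation, (4.5) holds for $\Phi=S$. Lemma 4.2 now shows that $S$ vanishes
on every $\cJ(V)$.

Next, $cX(u)c'$ is conditionally gaussian with coefficients $B_j=cA_jc'$, and
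\[
\s(B)^2\le\|c'\|^2\|S(c^*c)\|+\|c\|^2\|S(c'c'^*)\| .
\]
The parameters $v(B)$ and $\s_*(B)$ are at most $\|c\|\|c'\|$ times $v$ and
$\s_*$. Let $c,c'$ approach elements of $\cJ(V)$. Then (3.6) shows that (4.5)
holds for the identity map. A second application of Lemma 4.2 gives $\cJ(V)=0$.
\qed

\subsection{Proofs of the corollaries}

We take $\nu=N$. By (4.2) and the Borel--Cantelli lemma, it is enough to prove
convergence in probability along every free ultrafilter. By (3.5), $L$ defines a
bounded operator on $\cH$. If $v\to0$, then (3.2) and (3.3) give the exact
relation
\[
L^*ML=S(M)\quad\text{on }\cH\tag{4.10}
\]
for every bounded deterministic sequence $M$.

\medskip\noindent{\it Proof of Corollary 2.2.} Let $\lambda$ be real, with
$\lim_\cU\dist(\lambda,\spec H_{\rm free})>0$. By (4.4), it suffices to show that
$\lambda\notin\spec\pi(H)$. Let $\tau$ be the trace of the semicircular algebra,
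and put
\[
M=({\rm id}\otimes\tau)(\lambda-H_{\rm free})^{-1},\qquad
Q=({\rm id}\otimes\tau)(\lambda-H_{\rm free})^{-2},\qquad Z=I+S(Q).
\]
These matrices are bounded along $\cU$. The matrix Dyson equation \cite{HT,Le}
reads $M^{-1}=\lambda-A_0-S(M)$, and its derivative in $\lambda$ is $Q=MZM$. By
(4.10), the factorization familiar from the free case \cite{Le} holds on $\cH$:
\[
\lambda-\pi(H)=(1-L^*M)M^{-1}(1-ML).
\]
Also $(ML)^*Z(ML)=S(Q)=Z-I$. So $ML$ is a strict contraction for the equivalent
norm $\la\cdot,Z\,\cdot\ra^{1/2}$, and all three factors are invertible. \qed

\noindent{\it Proof of Corollary 2.3.} (i) Let $L_a$ be the creation part of
$X^a$. Apply (4.10) to $X^1\oplus\dots\oplus X^r$, with $M$ a matrix unit. This
gives $L_a^*L_b=\delta_{ab}$.

The Cuntz--Toeplitz algebra, generated by the creation operators $l_a$ on the
full Fock space over $\C^r$, is universal for these relations and is nuclear
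\cite[Section 4.6]{BO}. Since ${\bf s}=(l_a+l_a^*)_a$, we get
$\|\pi(p({\bf X}))\|\le\|p({\bf s})\|$. A constant unit vector is annihilated by
all $L_a^*$ and generates a copy of the full Fock space, so equality holds.
Proposition 4.1 completes the proof.

(ii) The matrices $X^a\otimes I$ and $I\otimes Y^a$ have $v=O(1)$ and
$\s_*=O(N^{-1/2})$, so (4.3) holds. Regarding the other tensor factor as an
auxiliary space, we see that the creation parts of each family satisfy the
relations of (i). The $*$-algebras that they generate commute. By nuclearity,
they define a representation of the minimal tensor product of two Cuntz--Toeplitz
algebras. A constant unit vector generates the tensor product of the two Fock
spaces, so this representation is isometric. Apply Proposition 4.1. \qed

\section{Auxiliary propositions}

\subsection{Tensor products and the proof of Lemma 3.1}

We need a tensor form of Schur's test. Let $\mu$ be a complex measure and let
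$M_1,\dots,M_j$ be bounded matrix functions. Suppose that
$\int\prod_a|M_ax_a|\,d|\mu|\le\kappa$ and
$\int\prod_a|M_a^*x_a|\,d|\mu|\le\kappa$ for all unit vectors $x_a$. Then
\[
{\cal M}=\int M_1\otimes\dots\otimes M_j\,d\mu
\qquad\text{satisfies}\qquad\|{\cal M}\|\le\kappa.\tag{5.1}
\]
Indeed, ${\cal M}$ and ${\cal M}^*$ have norm at most $\kappa$ for the projective
tensor norm, whose unit ball is the convex hull of the unit product vectors. So
the spectral radius of ${\cal M}^*{\cal M}$ is at most $\kappa^2$.

We also use the following inequality, obtained by writing the sum as the product
of a row, a matrix and a column:
\[
\Big\|\sum_{b,c}{\cal M}_{bc}F_b\otimes G_c\Big\|\le
\Big\|\sum_bF_bF_b^*\Big\|^{1/2}\,\|{\cal M}\|\,
\Big\|\sum_cG_c^*G_c\Big\|^{1/2}.\tag{5.2}
\]

Define $C_b:\C^m\to\C^N$ by $C_be_i=A_ie_b$. Then $\|\sum_bC_bC_b^*\|=\s^2$ and
$\|\sum_bC_b^*C_b\|=v^2$. Up to an exchange of the two factors of its domain,
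\[
T_M=\sum_{b,c}M_{bc}\,C_b\otimes C_c^* .
\]
Applying (5.2) to $T_M$ and to $T_M^*$ proves (3.3).

A product of $j$ factors $T_{M_a}^*T_{M_a}$ has the form that appears in (5.2),
with ${\cal M}=\bigotimes_a(\overline{M_a}\otimes M_a)$. The $F$'s and $G$'s are
alternating products of $2j$ matrices $C_b$ and $C_b^*$, and they do not depend
on the $M_a$. Summing over one index at a time, we see that each of the two outer
factors in (5.2) is at most $(\s v)^j$.

To prove the lemma, we may assume by truncation that $M$ is bounded. Let $U$ be
the Ornstein--Uhlenbeck operator that multiplies the $j$-th chaos by $3^{-j/2}$.
By Nelson's theorem \cite{N}, it is a contraction from $L^2$ to $L^4$. So for
multiplication by a scalar function $h$,
\[
\|UhU\|\le\|h\|_{L^2}.\tag{5.3}
\]
We use (5.3) along a Markov chain, as in the checkerboard estimate of \cite{GRS}.

Put ${\cal T}=U(T_M^*T_M)^qU$. Let $f,f'$ be scalar unit vectors in $L^2$, and let
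$y,y'$ be constant unit vectors. Then
\[
\la f'y',{\cal T}^t(fy)\ra=
\Big\la y',\int\prod_{a=1}^t(T_M^*T_M)^q(\gamma_a)\,d\mu\;y\Big\ra .
\]
Here $\gamma_1,\dots,\gamma_t$ is the stationary chain with transition operator
$U^2$, and $\mu$ is its law weighted by
$\overline{Uf'(\gamma_1)}\,Uf(\gamma_t)$. By (5.2), the modulus of this
expression is at most
\[
(\s v)^{2qt}\,\Big\|\int\bigotimes_{a=1}^t
\big(\overline{M(\gamma_a)}\otimes M(\gamma_a)\big)^{\otimes q}\,d\mu\Big\| .
\]
To apply (5.1), we must bound $\int\prod_ah_a(\gamma_a)\,d|\mu|$, where each
$h_a$ is a product of $2q$ functions $|Mx|$ or $|M^*x|$ with $|x|=1$. This
integral is at most
\[
\big\la|f'|,(Uh_1U)\cdots(Uh_tU)|f|\big\ra\le|M|_{4q}^{2qt},
\]
by (5.3) and H\"older's inequality. Expanding in a basis of $\C^N\otimes\C^m$, we
conclude that $\|{\cal T}^t\|\le Nm\,(\s v|M|_{4q})^{2qt}$.

Since ${\cal T}$ is self-adjoint, letting $t\to\infty$ gives
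$\|{\cal T}\|\le(\s v|M|_{4q})^{2q}$. Finally, a polynomial $\phi$ of degree at
most $n$ equals $U\phi'$ with $\|\phi'\|^2\le3^n\|\phi\|^2$. \qed

\subsection{Powers of $X$ on a fixed vector and the proof of Lemma 3.2}

It is enough to show that under either condition, for every unit vector $x$,
\[
\Prob\{|X^kx|>(\Lambda/4)^k\}\le e^{-12n}.\tag{5.4}
\]
Indeed, $|f(X)x|\le\min(1,\Lambda^{-k}|X^kx|)$. For $q=\lceil n/k\rceil\le2n/k$,
inequality (5.4) therefore gives
\[
|f(X)|_{4q}\le4^{-k}+e^{-3k/2}\le2\cdot4^{-k}.
\]
By Lemma 3.1 and Jensen's inequality,
$\|T_{f(X)}\phi\|\le2\cdot3^{k/2}4^{-k}\s v\|\phi\|\le2^{1-k}\s v\|\phi\|$.

{\it Condition} (a). Expand $X^kx$ by Wick's formula as a sum over partial
pairings of the $k$ letters. There are at most $\binom klk^{(k-l)/2}$ pairings
that leave $l$ letters unpaired. For $g=(g^1+\dots+g^l)/\sqrt l$, the Wick
product of the unpaired variables is
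\[
:\!g_{i_1}\cdots g_{i_l}\!:\ =l^{l/2}\,\E\big(g^1_{i_1}\cdots g^l_{i_l}\mid g\big).
\]
At the cost of a factor $k^{l/2}$ in the $L^q$ norm, we may thus replace the
unpaired letters by independent copies of $X$.

Now apply the letters from right to left, keeping the open indices in an
auxiliary space. A paired letter acts as $\alpha$ or $\alpha^*$ and has norm
$\s$. By gaussian concentration, an unpaired letter multiplies the $L^q$ norm by
at most $\s+C\s_*\sqrt q$. Hence
\[
\|X^kx\|_{L^q}\le k^{k/2}(2\s+C\s_*\sqrt q)^k .
\]
Markov's inequality with $q=12n/k$ gives (5.4).

{\it Condition} (b). Put $\rho=\sqrt{24n}$, $j'=\lceil k\log_2(1+\rho)\rceil$ and
$\ell=\ell_j$, where $j\ge k+j'$. Let $Q$ be the spectral projection of $X_g$ on
$\{|t|>2\ell\}$. For real $h$ with $|h|\le\rho$, put $y_l=X_{g+h}^lx$. Then
\[
|y_{l+1}|\le(2\ell+\rho\s_*)|y_l|+|X_gQy_l| .\tag{5.5}
\]
For $l<k$, expand $y_l$ into words in $X_g$ and $X_h$. A word with $i$ letters
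$X_h$ is the contraction of $h^{\otimes i}$ with a polynomial $w(g)$ of degree at
most $l$, with values in $\C^N\otimes(\C^m)^{\otimes i}$. This polynomial does
not depend on $h$, and $\|w\|\le\ell^{l-i}\s^i\le\ell^l$. Moreover
\[
\|X_gQw\|\le(2\ell)^{-j'}\|X_g^{j'+1}w\|\le2^{-j'}\ell^{l+1}.
\]
Summing over the words, we get
\[
\E\sup_h|X_gQy_l|\le2^{-j'}(1+\rho)^l\ell^{l+1}\le\ell^{l+1}.
\]
By (5.5) and induction, $\E\sup_h|y_k|\le(3\ell+\rho\s_*)^k$. So the set of $g$
for which $\sup_h|y_k|\le2(3\ell+\rho\s_*)^k$ has measure at least $1/2$. By the
gaussian isoperimetric inequality, its $\rho$-neighbourhood has measure at least
$1-e^{-12n}$. On this neighbourhood $|X^kx|\le(6\ell+2\rho\s_*)^k$, which gives
(5.4). \qed

\end{document}
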